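# Node-Wise Finite Barrier Coupling Law: Bounded Phase Differences with Bounded Inputs on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase oscillators on a strongly connected digraph whose intrinsic frequencies vary arbitrarily in time within $[-\Omega,\Omega]$. A memoryless node-wise coupling law with the three values $-K,0,K$ is shown to keep all phase differences bounded whenever $K>2\Omega$. This holds for every initial condition, every network size, and all constant delays and phase biases. The threshold $2\Omega$ is sharp among piecewise continuous laws shared by all agents. The jumps are also essential: under any continuous periodic law, arbitrarily small time-varying frequencies can make a long directed ring slip forever. A two-valued law needs only $K>\Omega$ if the loop delays are incommensurate, or if there are no delays and the biases are nonresonant. For constant frequencies and a strictly increasing version of the first law, the phase differences converge, apart from one exceptional case with commensurate delays.

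## 1. Introduction

On the real line, a bound on the inputs is no obstacle to consensus. Each agent may apply a sign-type function to the sum of its differences from its neighbors [1–4].

On the circle, a bounded coupling can be overrun. A phase difference then slips by a full turn, a memoryless coupling retains no trace of this, and the slip may recur forever. A basic question for nonidentical oscillators is how much coupling prevents it.

In a sinusoidally coupled chain of $N$ oscillators with random frequencies, locking requires a strength of order $\sqrt N$ [5]. Non-odd coupling gives stable locked states in chains at a strength independent of $N$ [6,7], but this does not control the other trajectories. For all-to-all sinusoidal coupling, Ha and Ryoo [8] obtain a sufficient strength that is independent of $N$ but depends on the initial condition. They also exhibit initial conditions for which no strength suffices. Designs with global or almost global convergence use an undirected graph with integrators and a bound on $N$ [9], or a tree with logic variables [10].

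Lee, Mostajeran and Van Goffrier [11], building on [12], obtained locking for all constant frequencies on every digraph with a spanning tree. Their agents first add up their phase differences and then apply an increasing function that diverges at $\pm\pi$. This barrier models the fast threshold modulation of neural central pattern generators, and it requires unbounded inputs. They propose cutting it at a finite height, but give no global result for trajectories that cross the cut.

We determine how much of the barrier is needed when the intrinsic frequencies lie in $[-\Omega,\Omega]$ and may vary in time.

1. Two finite jumps, each larger than $2\Omega$, keep all phase differences bounded on every strongly connected network, with any constant delays and biases (Theorem 1).
2. No piecewise continuous law of amplitude less than $2\Omega$, shared by all agents, has this property (Theorem 3). No continuous periodic law has it at any amplitude (Theorem 5).
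3. Every amplitude above $\Omega$ suffices for incommensurate loop delays, and for undelayed networks with nonresonant biases (Theorem 4). Below $\Omega$, no network can be held together.

We know of no earlier bounded memoryless law that bounds phase differences globally on all strongly connected networks of nonidentical oscillators. We do not claim a unique formation: as in [11], many patterns coexist.

Section 2 motivates the law and Section 3 collects facts about graphs. The main theorem is stated in Section 4. Sections 5 and 6 treat analysis and design, and Section 7 concludes. The longer proofs are in the appendices.

*Notation:* Phases are lifted continuously to $\mathbb R$, so a bound on phase differences limits the net number of slips. The amplitude of $f$ is $\sup|f|$. The oscillation of a function is its supremum minus its infimum.

## 2. Motivation of a Finite Barrier

Two features distinguish the law of [11]: it sums before applying the nonlinearity, and it has a barrier.

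The first feature matters once inputs are bounded. Join two complete graphs on $d$ nodes by a perfect matching, and use the edge-wise input $\frac1d\sum_j f(\theta_j-\theta_i)$ with $|f|\le K$. Give the two halves the frequencies $\Omega$ and $-\Omega$. There is a solution in which each half is synchronized and the halves separate at a rate of at least $2\Omega-2K/d$. Hence no fixed $K$ serves all $d$.

The second feature can be weakened. Suppose that the coupling function jumps by more than $2\Omega$. The velocity of an agent then reveals on which side of the jump its argument lies, whatever its intrinsic frequency. This yields a Lyapunov function that is single-valued on the circle and independent of the frequencies. Jumps are also natural in the neural setting, since they occur in the phase equations of relaxation oscillators [13].

The Lyapunov function is not strict, so slips could continue at zero or summable cost. The main work is to exclude this, and we do so with two approximate conservation laws.

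## 3. Graph Theoretical Preliminaries

A *network* consists of a digraph $(\mathcal N,\mathcal E)$ with $N\ge2$ nodes and no self-loops, a bias $\phi_i\in\mathbb R$ at each node, and a weight $\alpha_{ij}$ and a delay $\tau_{ij}\ge0$ on each edge $(j,i)$. We put $\alpha_{ij}=0$ for non-edges and $\bar\tau=\max\tau_{ij}$.

**Assumption 1.** The digraph is strongly connected and the edge weights are positive integers.

The kernel of the Laplacian $\mathcal L$ then consists of the constant vectors. There are coprime positive integers $\zeta_i$ with $\zeta^T\mathcal L=0$. The numbers $w_{ij}=\zeta_i\alpha_{ij}$ satisfy $\sum_jw_{ij}=\sum_jw_{ji}$. Set
$$\Phi=\sum_i\zeta_i\phi_i,\qquad T=\sum_{i,j}w_{ij}\tau_{ij}.$$
For signals $y_1,\dots,y_N$, define
$$\nu_i[y](t)=\sum_j\alpha_{ij}\big(y_j(t-\tau_{ij})-y_i(t)\big),\qquad Q[y](t)=\sum_{i,j}w_{ij}\int_{t-\tau_{ij}}^ty_j(s)\,ds.$$
The balance of the $w_{ij}$ gives
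$$\sum_i\zeta_i\nu_i[y](t)=\sum_{i,j}w_{ij}\big(y_j(t-\tau_{ij})-y_j(t)\big)=-\frac{d}{dt}Q[y](t).\tag{1}$$

Let $H\subset\mathbb R$ be the additive group generated by the total delays of the directed loops. There are three cases:

- $H=\{0\}$, which means that there are no delays;
- $H=p\mathbb Z$ with $p>0$, and the loop delays are called *commensurate*;
- $H$ is dense, and they are called *incommensurate*.

**Lemma 1.** *There are $r_i\ge0$ such that the substitution $y_i(t)\mapsto y_i(t+r_i)$ replaces the delays by nonnegative delays that generate $H$ and vanish on a spanning tree rooted at node 1.*

*Proof.* Let $r_i$ be the least total delay of a path from $1$ to $i$. The new delays $\tau_{ij}+r_j-r_i$ are nonnegative and vanish on a tree of shortest paths. Each is a difference of the delays of two closed walks, so it lies in $H$. The loop delays are unchanged, so the new delays generate $H$. ∎

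## 4. Node-Wise Finite Barrier Coupling Law

Let each $f_i$ be $2\pi$-periodic and piecewise continuous, with finitely many jumps per period and finite one-sided limits. Let $F_i(s)$ be the closed interval between $f_i(s^-)$ and $f_i(s^+)$. We consider
$$\dot\theta_i(t)\in\omega_i(t)+F_i(x_i(t)),\qquad x_i=\nu_i[\theta]+\phi_i.\tag{2}$$
Since the weights are integers, the input depends only on the phases modulo $2\pi$. No agent counts turns.

A *solution* is continuous on $[-\bar\tau,\infty)$, locally absolutely continuous on $[0,\infty)$, and satisfies (2) for almost every $t\ge0$. Solutions exist for every initial history, and locally uniform limits of solutions are solutions. Both facts follow from the standard compactness argument for bounded, convex-valued, upper semicontinuous inclusions [14]. Solutions need not be unique, and our positive results cover all of them.

The frequencies are *admissible* if they are measurable and $|\omega_i(t)|\le\Omega$, where $\Omega>0$. A common nominal frequency can be removed by a rotating frame, which changes only the biases.

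Adapting a term of [8], we call the network *weakly phase-locked* if there is a constant $C$ such that
$$|(\theta_i-\theta_j)(t)-(\theta_i-\theta_j)(0)|\le C\qquad(i,j\in\mathcal N,\ t\ge0)$$
for all admissible frequencies and all solutions.

**Assumption 2.** There are $a\in(0,\pi)$, $b\ge0$ and $b'>b+2\Omega$ such that, for every $i$,
$$f_i\le-b'\ \text{ on }(-\pi,-a),\qquad |f_i|\le b\ \text{ on }(-a,a),\qquad f_i\ge b'\ \text{ on }(a,\pi).$$

The simplest example takes the values $-K,0,K$ on these three arcs, with any $K>2\Omega$. It uses no information about the network.

**Theorem 1.** *Under Assumptions 1 and 2, the network (2) is weakly phase-locked, whatever its delays and biases.*

*Proof.* Appendix A constructs a dissipation rate with uniformly bounded integral. Appendix B shows that the phase differences have bounded oscillation on every interval of small dissipation, and deduces the theorem. ∎

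**Remark 1.** The constant $C$ depends on the network, although the law does not. Since $\omega_i(t)$ is arbitrary, it may stand for any state-dependent term bounded by $\Omega$, such as excitable dynamics or an additional repulsive coupling.

**Remark 2.** For a common bounded $f$, a spanning tree is not enough. Let two agents of frequency $\Omega$ listen only to each other, with biases that place both arguments at a point where $f>\sup f-\Omega$. A follower of frequency $-\Omega$ then falls behind forever.

## 5. Analysis of Central Patterns

We now take the frequencies constant and ask for convergence.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the $\omega_i\in[-\Omega,\Omega]$ be constant, and let each $f_i$ be strictly increasing on $(-\pi,\pi)$. Along every solution, $x(t)$ converges to a point $x^*$ that satisfies, for some $\bar\omega$,*
$$\bar\omega-\omega_i\in F_i(x_i^*)\quad(i\in\mathcal N),\qquad \sum_i\zeta_ix_i^*+T\bar\omega=\Phi.\tag{3}$$
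*All phase differences converge, except possibly when $H=p\mathbb Z$ with $p>0$ and every $f_i$ jumps at $x_i^*$. If $H$ is dense or some $f_i$ is continuous at $x_i^*$, then $\theta_j(t+s)-\theta_j(t)\to\bar\omega s$ as $t\to\infty$, for all $j$ and $s$.*

*Proof.* Write $v_i=\dot\theta_i$. For $t\ge\bar\tau$ we have $\dot x_i=\nu_i[v]$, and $\dot x_i=0$ almost everywhere on the set of times at which $x_i$ is at a jump. Hence (1) gives
$$\frac{d}{dt}\Big[\sum_i\zeta_i\Big(\omega_ix_i+\int_0^{x_i}f_i\Big)+Q[v^2/2]\Big]=-\frac12\sum_{i,j}w_{ij}\big(v_j(t-\tau_{ij})-v_i(t)\big)^2.$$
The bracket is bounded by Theorem 1, so the right-hand side is integrable.

Let $t_n\to\infty$. Along a subsequence, the functions $\theta_i(t_n+\cdot)-\theta_1(t_n)$ converge locally uniformly to a solution $\vartheta$ on $\mathbb R$. On each edge, $\vartheta_j(t-\tau_{ij})-\vartheta_i(t)$ is constant. Thus the arguments of $\vartheta$ form a constant vector $x^*$, and the $\dot\vartheta_i$ are translates of one $H$-periodic function.

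Let $\bar\omega$ be the mean of this function, or its value at a typical time if $H=\{0\}$. Convexity of $F_i(x_i^*)$ gives the first part of (3). Applying (1) to $y=\vartheta$ gives $\sum_i\zeta_ix_i^*+Q[\dot\vartheta]=\Phi$, and averaging gives the second part.

Partition $\mathbb R$ into the odd multiples of $\pi$ and the open intervals between them. Suppose that $(x^*,\bar\omega)$ and $(x',\bar\omega')$ solve (3), that $\bar\omega\le\bar\omega'$, and that $x_i^*$ and $x_i'$ lie in the same part for each $i$. Strict monotonicity gives $x_i^*\le x_i'$, and the second part of (3) then forces $x^*=x'$. The limit set of the bounded path $x(t)$ is therefore finite. It is also connected, so $x(t)$ converges.

Without delays, $\mathcal L\theta=\phi-x$ converges, and so do the phase differences. If $H$ is dense or some $f_i$ is continuous at $x_i^*$, then every limit $\vartheta$ has constant velocity $\bar\omega$, which (3) determines uniquely. This proves the last claim, and the convergence of $\mathcal L\theta$ follows from it. ∎

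The exception does occur. On a delayed ring with suitable biases and all $x_i\equiv a$, a small periodic ripple in the velocity can circulate forever.

Theorem 2 lets the designs of [11] run with bounded inputs. Suppose that there are no delays. Let $\hat f_i$ be differentiable, strictly increasing functions on $(-\pi,\pi)$ that diverge at both ends. By [11, Theorems 1–3], each nonempty cell $\{|x_i-2\pi n_i|<\pi,\ i\in\mathcal N\}$, $n_i\in\mathbb Z$, contains exactly one phase-locked pattern of the $\hat f_i$, and there are finitely many patterns modulo $2\pi$.

Choose $a$ so that $|x_i-2\pi n_i|<a$ in all these patterns. Let $f_i$ agree with $\hat f_i$ on $(-a,a)$, be strictly increasing on $(-\pi,\pi)$, and satisfy Assumption 2.

**Corollary 1.** *Under Assumption 1, with these $f_i$ and constant admissible frequencies, every solution converges either to one of the patterns of the $\hat f_i$ or to a state with some $x_i^*\in\pi+2\pi\mathbb Z$. A solution that starts with $|x_i-2\pi n_i|\le a$ for all $i$ converges to the pattern of that cell.*

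*Proof.* Each pattern solves (3), and we showed that $x^*$ is unique within a cell. The set $\{|x_i-2\pi n_i|\le a,\ i\in\mathcal N\}$ is positively invariant by the last claim of Lemma A1. ∎

## 6. Design of Coupling Functions

We now ask whether the amplitude can be lowered and whether the jumps can be removed. The negative results use *directed rings* with unit weights, in which agent $i$ listens only to agent $i-1$. There, every memoryless, time-invariant law of relative phases that is shared by all agents has the form (2) with a common $f$. These results are therefore not specific to node-wise laws.

### 6.1. The Least Amplitude That Serves All Networks

**Theorem 3.** *Let $f$ be piecewise continuous with amplitude $K<2\Omega$. There is $N$ such that the directed ring of $N$ agents has a solution with admissible frequencies and an unbounded phase difference, in each of the following cases:*

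1. *there are no delays, and the biases are suitably chosen;*
2. *the biases are arbitrary, and the total delay $T$ is sufficiently large.*

*Proof.* Put $\rho=(\Omega-K/2)/3>0$. Divide the circle into finitely many closed arcs such that, in the interior of each, either $f\ge-\rho$ or $f\le\rho$. Give the arc the *level* $K/2$ or $-K/2$ accordingly. At each point $s$ of an arc, the level is within $K/2+\rho$ of $F(s)$.

Merge adjacent arcs of equal level. If only one level occurs, use two half circles. We obtain $N\ge2$ arcs with endpoints $y_1,\dots,y_N$. Each endpoint belongs to an arc of every level that occurs.

Place the argument $x_k$ at $y_k$ modulo $2\pi$. A *swap* moves $x_1$ forward through the next arc at speed $\rho$, and moves the argument at the far end of that arc backward through it at the same speed. The other arguments rest. A swap preserves $\sum_kx_k$ and again leaves one argument at each endpoint. Infinitely many swaps give $x_1\to\infty$.

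In case 1, take $\phi_k=x_k(0)=y_k$. Perform swaps without pause, and let $c(t)$ be the level of the arc in use.

In case 2, assume $T\ge4\pi/\rho$. Let $c$ be $T$-periodic and equal to $\gamma$ plus a level on each half period, so that every level that occurs is used. Choose $\gamma\in[0,\rho]$ and the lifts $x_k(0)$ so that
$$\sum_k(x_k(0)-\phi_k)=-\int_0^Tc.$$
Perform one swap per period, during a half period that has the level of the arc.

In both cases, define
$$\theta_k(t)=\int_0^{t-T}c-\sum_{l\le k}(x_l(t)-\phi_l).$$
Then $\theta_N(t)=\int_0^tc$. Hence the $x_k$ are the arguments of the ring whose whole delay lies on the edge $(N,1)$. By Lemma 1, this placement is no loss of generality.

Each $\dot\theta_k$ is within $\rho$ of $c(t)$, and so within $K/2+3\rho=\Omega$ of $F(x_k)$. The required frequencies are therefore admissible. ∎

### 6.2. Halving the Amplitude for Nonresonant Networks

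If $K<\Omega$, agents with the frequencies $\Omega$ and $-\Omega$ separate on any network. This limit can often be approached. For $\ell\in(0,2\pi)$, consider the two-valued law
$$f=K\ \text{ on }(0,\ell),\qquad f=-K\ \text{ on }(\ell-2\pi,0).\tag{4}$$
Call the biases *nonresonant* if
$$\Phi-\ell\sum_{i\in\mathcal I}\zeta_i\notin2\pi\mathbb Z\quad\text{whenever }\emptyset\ne\mathcal I\subsetneq\mathcal N.$$
Let $F^\delta(s)$ be the convex hull of $F([s-\delta,s+\delta])$.

**Theorem 4.** *Under Assumption 1, the law (4) with $K>\Omega$ makes the network weakly phase-locked in each of the following cases:*

1. *the loop delays are incommensurate;*
2. *there are no delays and the biases are nonresonant.*

*In case 2, there is $\delta>0$, depending on the network, for which the conclusion also holds with $F^\delta$ in place of $F$.*

The proof is in Appendix C. Case 1 covers almost all delays on any digraph other than a directed ring.

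Case 2 uses the integrality of the weights. The biases $\phi=\mathcal L\Delta$, which encode a formation $\Delta$, have $\Phi=0$. They are nonresonant on every digraph as soon as $\ell/2\pi$ is irrational. The last claim of the theorem allows measurement errors of size $\delta$. It also allows any smoothing of (4) within $\delta$ of the jumps that keeps the amplitude $K$.

### 6.3. Necessity of the Jumps

The smoothing just described depends on the network, and this cannot be avoided. The next proof adapts the nested shifting arguments used for lower bounds in clock synchronization [15,16]; see also [17] for vehicle chains.

**Theorem 5.** *Let $f$ be continuous and $2\pi$-periodic, and let $\Omega>0$. For all sufficiently large $N$, the directed ring of $N$ agents without delays or biases has the following property. From every initial state, there are admissible frequencies and a solution along which a phase difference grows at least linearly in time.*

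*Proof.* Put $\delta=\Omega/4$. Choose a periodic $\psi$ with $|f-\psi|\le\delta$, Lipschitz constant $\Lambda>0$ and range $[\underline\psi,\bar\psi]$. It suffices to construct continuous, piecewise $C^1$ phases whose *defects* $\dot\theta_i-\psi(\theta_{i-1}-\theta_i)$ are bounded by $3\delta$.

Choose $\kappa\in(0,1)$ and $r\ge1$ with
$$\kappa(\bar\psi-\underline\psi)\le\delta,\qquad(1-\kappa)^r(\bar\psi-\underline\psi)\le\delta/4.$$
Set $T_r=4\pi/\delta$. For $k=r,\dots,1$, put $n_k=\lceil\Lambda T_k\rceil$ and choose an integer multiple $T_{k-1}$ of $T_k$ with $2\pi n_k/T_{k-1}\le\delta/(4r)$. Let $q=1+\sum_kn_k$. We first work on $[0,T_0]$, with arbitrary initial phases.

*Following.* Call $y$ a *signal* if $\underline\psi\le\dot y\le\bar\psi$. Its *deficit* on an interval $J$ is
$$e(y,J)=\frac1{|J|}\int_J(\bar\psi-\dot y).$$
Say that $z$ *follows* $y$ if $\dot z=\psi(y-z)$. Then $z$ is a signal. If $y$ is also a signal, then $\frac d{dt}(y-z)\le\Lambda|y-z-s^*|$ for every maximum point $s^*$ of $\psi$. By Gronwall's inequality, $y-z$ never crosses such a point upward. Hence
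$$e(z,J)\le e(y,J)+2\pi/|J|.$$

*Acceleration.* Suppose we have a signal $z_0$ and an interval $J_{k-1}$ of length $T_{k-1}$. Let $z_l$ follow $z_{l-1}$ for $l=1,\dots,n$, where $n=n_k$. Some $J_k\subset J_{k-1}$ of length $T_k$ satisfies
$$e(z_n,J_k)\le e(z_0,J_{k-1})+\delta/(4r).$$
Give the next $n$ agents the phases
$$z_l+\frac ln\,u,\qquad u(t)=\kappa\int_{J_k\cap[0,t]}(\bar\psi-\dot z_n).$$
Since $0\le\dot u\le\delta$ and $0\le u\le\delta T_k$, their defects are at most $\delta+\Lambda\delta T_k/n\le2\delta$. The last of these phases is a signal, with deficit $(1-\kappa)e(z_n,J_k)$ on $J_k$.

Start from a signal $y$ that stands in for $\theta_N$, with $J_0=[0,T_0]$, and apply this step for $k=1,\dots,r$. This defines $\theta_1,\dots,\theta_{q-1}$, and $e(\theta_{q-1},J_r)\le\delta/2$.

*Slipping.* Let $\dot\theta_q=\psi(x)-\delta$, where $x=\theta_{q-1}-\theta_q$. Near a minimum point $s_*$ of $\psi$ we have $\dot x>0$, so the integer $\lfloor(x-s_*)/2\pi\rfloor$ never decreases. On $J_r$, $x$ gains at least $\delta T_r/2=2\pi$, so this integer increases.

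*Closing the ring.* Let agents $q+1,\dots,N$ follow their predecessors. Define $\hat\theta_{q+1},\dots,\hat\theta_N$ in the same way, with the same initial values, from the constant $\hat\theta_q\equiv\theta_q(0)$. Take $y=\hat\theta_N$, which depends only on the initial state.

We have $|\theta_q-\hat\theta_q|\le B:=(\max|\psi|+\delta)T_0$. Gronwall's inequality and induction give
$$|\theta_{q+l}(t)-\hat\theta_{q+l}(t)|\le Be^{\Lambda t}(\Lambda t)^l/l!.$$
For large $N$, it follows that $|\theta_N-y|\le\delta/\Lambda$. The true defect of agent 1 is then at most $3\delta$.

Repeat the construction on successive intervals of length $T_0$. The integer $\lfloor(x-s_*)/2\pi\rfloor$ increases on each of them. ∎

## 7. Conclusions

On strongly connected networks, two finite jumps can take over the role of the infinite barrier of [11] in keeping phase differences bounded. They do so from every initial condition, with constant delays and fluctuating frequencies. Among piecewise continuous laws shared by all agents, the infimum of the amplitudes that serve all such networks is exactly $2\Omega$, and no continuous periodic law serves them all.

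Theorems 3 and 5 use time-varying frequencies. We do not know whether a single continuous law can lock all strongly connected networks globally when the frequencies are constant.

## Appendix A. Essential Dissipation Lemma

Let $A_{-1},A_0,A_1$ be the $2\pi$-periodic extensions of $(-\pi,-a)$, $(-a,a)$ and $(a,\pi)$. Put
$$m(s)=\int_0^s\mathbf 1_{A_0},\qquad S(s)=\max\{\operatorname{dist}(s,2\pi\mathbb Z)-a,\,0\},\qquad V=\sum_i\zeta_iS(x_i).$$
Constants $C$ depend only on the network, the coupling functions and $\Omega$.

Storing energy in delayed links is a standard device [18], and the use of a family of test functions is borrowed from the entropy method for conservation laws. The point here is that the jumps turn some of these functions into conserved quantities, up to an integrable error.

**Lemma A1.** *Under Assumptions 1 and 2, every solution with admissible frequencies has measurable signals $h_i,g_i$ bounded by $C$, and a function $D\ge0$ with $\int_{\bar\tau}^\infty D\le C$, such that for almost every $t\ge\bar\tau$:*

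- *(a) $x_i\in A_k$ implies $h_i=k$; moreover, $h_i>0$ implies $x_i\in\bar A_1$, and $h_i<0$ implies $x_i\in\bar A_{-1}$;*
- *(b) $|h_j(t-\tau_{ij})-h_i(t)|^2\le CD(t)$ on every edge;*
- *(c) $|\nu_i[h]|\le CD$;*
- *(d) $|\frac d{dt}m(x_i)-\nu_i[g]|\le CD$.*

*If there are no delays, then $\dot V=-D$.*

*Proof.* The velocities $v_i=\dot\theta_i$ are bounded by $C$. For $t\ge\bar\tau$, $x_i$ is Lipschitz and $\dot x_i=\nu_i[v]$.

Let $c_1=b+\Omega<c_2=b'-\Omega$. Let $\sigma$ be the odd continuous function that is $0$ on $[0,c_1]$, is $1$ on $[c_2,\infty)$, and is affine in between. By Assumption 2,
$$x_i\in A_k\quad\Longrightarrow\quad\sigma(v_i)=k.\tag{A1}$$

For $\eta\in C^1$, put $B_\eta(u,v)=\int_v^u(\eta'(s)-\eta'(v))\,ds$. Then
$$\nu_i[\eta(v)]=\eta'(v_i)\dot x_i+\sum_j\alpha_{ij}B_\eta\big(v_j(t-\tau_{ij}),v_i(t)\big).\tag{A2}$$
We use this for three functions $\eta$. Each time, we use that $\dot x_i=0$ almost everywhere on the set of times at which $x_i$ is an endpoint of an arc.

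First take $\eta_0'=\sigma$, and define
$$D(t)=\sum_{i,j}w_{ij}B_{\eta_0}\big(v_j(t-\tau_{ij}),v_i(t)\big).$$
By (A1), $\sigma(v_i)\dot x_i=\frac d{dt}S(x_i)$. Equations (1) and (A2) give
$$\frac d{dt}\big(V+Q[\eta_0(v)]\big)=-D.$$
Since $S$ is periodic and $v$ is bounded, $\int D\le C$. Since $\sigma$ is nondecreasing with Lipschitz constant $1/(c_2-c_1)$,
$$B_{\eta_0}(u,v)\ge\tfrac12(c_2-c_1)(\sigma(u)-\sigma(v))^2.\tag{A3}$$
Monotonicity of $\sigma$ also gives
$$|\eta'(u)-\eta'(v)|\le C|\sigma(u)-\sigma(v)|\ \text{ for all }u,v\quad\Longrightarrow\quad|B_\eta|\le CB_{\eta_0}.\tag{A4}$$

Next, let $h$ be smooth, odd and nondecreasing, with $h=0$ on $[0,c_1]$ and $h=1$ on $[c_2,\infty)$. Put $h_i=h(v_i)$. Claim (a) follows from (A1) and from the bounds $F_i\le b$ outside $\bar A_1$ and $F_i\ge-b$ outside $\bar A_{-1}$.

The increments of $h$ and $h'$ are bounded by $C$ times those of $\sigma$. Hence (A3) gives (b). By (A1), $h'(v_i)\dot x_i=0$ almost everywhere, so (A2) and (A4) give (c).

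Finally, let $g'=1-|\sigma|$ with $g(0)=0$, and put $g_i=g(v_i)$. Then $g'(v_i)\dot x_i=\frac d{dt}m(x_i)$, so (A2) and (A4) give (d). ∎

## Appendix B. Proof of Theorem 1

### B.1. Reduction to Intervals of Small Dissipation

The time shifts of Lemma 1 change each phase by at most $C$. We may therefore assume that the delays generate $H$ and vanish on a spanning tree. For $t\ge\bar\tau$ we have $|x-\phi+\mathcal L\theta|\le C$, so it suffices to bound the oscillation of each $x_i$ on $[\bar\tau,\infty)$.

**Claim.** *There is $\varepsilon>0$, independent of the solution, such that each $x_i$ has oscillation at most $C$ on every interval $I=[t_0,t_1]\subset[\bar\tau,\infty)$ with $\int_ID\le\varepsilon$.*

Every bounded subinterval of $[\bar\tau,\infty)$ splits into at most $C/\varepsilon+1$ such intervals, so the claim proves the theorem.

Say that $x_i$ *crosses* $A_k$ if it runs through a component of $A_k$ from one end to the other. Since $|\dot x_i|\le C$, there is $t_*>0$ such that every crossing contains a time interval of length $t_*$ on which $x_i\in A_k$. An argument whose oscillation exceeds $4\pi$ crosses every $A_k$.

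Along the spanning tree, (b) compares all $h_i$ at equal times. On the other edges, it compares times that differ by a delay. Hence for each $q\in H$ there is a finite set $H_q\subset H$ such that
$$|h_j(t+q)-h_i(t)|^2\le C_q\sum_{\lambda\in H_q}D(t+\lambda)\qquad(i,j\in\mathcal N)\tag{B1}$$
for almost every $t$ for which these times are at least $\bar\tau$.

We use only finitely many $q$, fixed independently of the solution. It suffices to prove the claim on $I'=(t_0+R,t_1-R)$, where the constant $R$ is so large that all shifted times used below lie in $I$.

### B.2. Incommensurate Loop Delays

Choose $p\in H\cap(0,t_*]$. Suppose that $x_i$ crosses $A_k$ during $I'$, where $k=\pm1$. Then $h_i=k$ almost everywhere on some $(t-p,t)\subset I'$.

Apply (B1) with $q=0,-p,\dots,-\lceil\bar\tau/p\rceil p$. This gives $\int_{t-\bar\tau}^t|h_j-k|\le C\sqrt\varepsilon$ for all $j$, and hence
$$|Q[h](t)-kT|\le C\sqrt\varepsilon.$$
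By (1) and (c), the oscillation of $Q[h]$ on $I$ is at most $C\varepsilon$. Since $T>0$, the values $k=1$ and $k=-1$ cannot both occur when $\varepsilon$ is small. The oscillation of $x_i$ on $I'$ is therefore at most $4\pi$.

### B.3. Commensurate or Vanishing Delays

Let $H=p\mathbb Z$ with $p\ge0$. For $t\in I'$, put
$$[t]=(t+H)\cap I',\qquad E(t)=\sum_{s\in(t+H)\cap I}D(s).$$

*Step 1: the signals $h_i$ are nearly constant on most classes $[t]$.* For almost every $t$,
$$|h_i(s)-h_j(s')|\le C\big(E(t)+\sqrt{E(t)}\big)\qquad(s,s'\in[t],\ i,j\in\mathcal N).\tag{B2}$$
For $p=0$, this is (B1). For $p>0$, write $\tau_{ij}=k_{ij}p$ and define
$$P[y](s)=\sum_{i,j}w_{ij}\sum_{l=0}^{k_{ij}-1}y_j(s-lp).$$
By (1),
$$P[y](s-p)-P[y](s)=\sum_i\zeta_i\nu_i[y](s).\tag{B3}$$
By (c), $P[h]$ therefore has oscillation at most $CE(t)$ on $[t]$. By (B1), $|P[h](s)-(T/p)h_i(s)|\le C\sqrt{E(t)}$ for $s\in[t]$. Since $T>0$, (B2) follows.

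Call $t$ *good* if (a) holds throughout $[t]$ and any two of the values $h_i(s)$, $s\in[t]$, $i\in\mathcal N$, differ by less than $1$. By Markov's inequality, the other times have measure at most $C\varepsilon$ per period if $p>0$, and in total if $p=0$. For small $\varepsilon$, every subinterval of $I'$ of length $t_*$ contains a good time.

*Step 2: a common timetable.* Let $G_\pm$ be the closure in $I'$ of the set of good $t$ such that some argument lies in $A_{\pm1}$ at some time of $[t]$. Both sets are unions of classes. By (a) and continuity, *all* arguments lie in $\bar A_{\pm1}$ at each time of $G_\pm$.

Put $G=G_+\cup G_-$. No argument crosses $A_1$ or $A_{-1}$ within a component of $I'\setminus G$, because such a crossing contains a time of $G$. Since $m(s)-as/\pi$ is periodic, it remains to bound the oscillation of $m(x_i)$ on $G$.

Call a component $(s_1,s_2)$ of $I'\setminus G$ with both ends in $G$ a *gap*, and call it *long* if $s_2-s_1\ge t_*$. On $G$ we have $m(x_i)\in a+2a\mathbb Z$, and $\frac d{dt}m(x_i)=0$ almost everywhere. The increment $\Delta_i$ of $m(x_i)$ over a gap thus lies in $2a\mathbb Z$. A nonzero increment requires a crossing of $A_0$, and hence a long gap. So $m(x_i)$ changes between times of $G$ only through long gaps.

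*Step 3: each gap permits only one direction.* If $s_1\in G_-$, every argument starts the gap in $\bar A_{-1}$. A negative $\Delta_i$ would require a downward crossing of $A_1$, which is impossible in a gap. Hence $\Delta_i\ge0$ for all $i$. Likewise, $s_1\in G_+$ gives $\Delta_i\le0$ for all $i$.

*Step 4: conservation limits the number of crossings.* If $p=0$, then (1) and (d) give $|\sum_i\zeta_i\Delta_i|\le C\varepsilon$. For small $\varepsilon$, Step 3 forces $\Delta_i=0$ for all $i$.

If $p>0$, every gap has length at most $p$. Gaps that overlap modulo $p$ are translates of each other, because $G$ is a union of classes. The long gaps therefore form at most $p/t_*$ families
$$(s_1+np,\ s_2+np),\qquad n_0\le n\le n_1.$$
By Step 3, all increments $\Delta_{i,n}$ in one family have the same sign. Summing (d) over the family and telescoping (B3) gives
$$\sum_{n,i}\zeta_i|\Delta_{i,n}|\le\int_{s_1}^{s_2}\big|P[g](t+(n_0-1)p)-P[g](t+n_1p)\big|\,dt+C\varepsilon\le C.$$
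This bounds the oscillation of $m(x_i)$ on $G$ and proves the claim. ∎

## Appendix C. Proof of Theorem 4

Let $A_1$ and $A_{-1}$ now be the periodic extensions of $(0,\ell)$ and $(\ell-2\pi,0)$. Put $c=K-\Omega$ and $\mu=\ell/\pi-1$. Repeat the proof of Lemma A1 with
$$\sigma(v)=\max\{-1,\min\{1,v/c\}\},\qquad\eta_0'=\sigma-\mu,$$
and with a smooth, odd, nondecreasing $h$ that equals $1$ on $[c,\infty)$. The corresponding $S$ has $S(0)=0$ and slope $\pm1-\mu$ on $A_{\pm1}$. It is periodic and nonnegative by the choice of $\mu$.

We obtain the first implication of (a), claims (b) and (c), and $\int D\le C$. Sections B.1 and B.2 use nothing else, so case 1 follows.

In case 2, $x$ modulo $2\pi$ moves in the compact set
$$X=\Big\{x\in\mathbb T^N:\ \sum_i\zeta_ix_i\equiv\Phi \pmod{2\pi}\Big\},$$
and $\dot V=-D$. If $V$ is constant on a time interval, all $\sigma(v_i)$ agree almost everywhere on it. The solution then lies in the set $Z\subset X$ on which all arguments are in $\bar A_1$ or all are in $\bar A_{-1}$.

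The set $Z$ is a finite union of polytopes: the slices of $[0,\ell]^N$ and $[\ell-2\pi,0]^N$ on which $\sum_i\zeta_ix_i$ takes a fixed value in $\Phi+2\pi\mathbb Z$. The function $V$ is constant on each.

Slices of the same cube are disjoint. A point common to slices of both cubes has all $x_i\in\{0,\ell\}$ modulo $2\pi$. Nonresonance then makes all its coordinates equal, so both slices reduce to that point. Distinct polytopes are therefore disjoint.

Choose disjoint open neighborhoods of the polytopes, so small that each argument has oscillation less than $2\pi$ along any path in one of them. Let $U$ be their union.

For any open $W\supset Z$, there are $\gamma,\delta>0$ with the following property. If a solution with $F^\delta$ meets $X\setminus W$ during a unit time interval, then $V$ drops by at least $\gamma$ over that interval. Otherwise, letting $\gamma,\delta\to0$ would give a solution with $F$ that meets $X\setminus W$ and has constant $V$, which is impossible.

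Take $\gamma$ for $W=U$. Let $U'\subset U$ be the set on which $V$ differs by less than $\gamma/4$ from its value on the corresponding polytope. Choose $\delta$ small enough for both $U$ and $U'$.

Divide time into unit intervals, and call one *escaping* if the solution meets $X\setminus U$ during it. Each escaping interval lowers $V$ by at least $\gamma$.

During a run of other intervals, the solution stays near one polytope, and each interval either lowers $V$ or is spent in $U'$. Comparing the first and last intervals spent in $U'$ shows that the whole run raises $V$ by at most $\gamma/2$.

Hence there are at most $1+2\max_XV/\gamma$ escaping intervals. Each argument has bounded oscillation on each of them and on each run, and the theorem follows. ∎
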